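\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A Short Proof of the Structure of Minimum Delay Routes with Mutual Information Accumulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimum delay routing of one packet over a static wireless network in which nodes have fixed transmit powers, transmit one at a time, and accumulate mutual information. Urgaonkar and Neely showed that, for a suitable relay set, it is optimal to let only the most recent node to decode transmit. Their proof is a backward induction with a separate optimization problem for each stage. We give a short proof that uses no induction. It considers only the total transmission time of each node and moves this vector along a single line. The proof also shows that the structure is forced: if no relay can be deleted from a given route without increasing its delay, then every optimal schedule for that route has this form. An example shows that this condition cannot be replaced by the requirement that every relay transmits.
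\end{abstract}

\section{Introduction}
\label{section:intro}

A wireless transmission is overheard by many nodes, and cooperative protocols put these receptions to use. With ideal rateless codes, a node can add up the mutual information from everything it hears and decode once the total reaches the packet size. This is called \emph{mutual information accumulation}. It reduces delay, but it complicates routing, because the time needed for a hop depends on all earlier transmissions.

In this paper, we give a short proof of the main theorem of Urgaonkar and Neely \cite[Theorem 1]{UN}. It concerns a single source and destination, static channels, fixed powers, and orthogonal transmissions. Divide time into stages at the instants when the participating relays decode. The theorem says that minimum delay can be achieved with one transmitter per stage, namely the node whose decoding opened that stage. An optimal route can therefore be found by running a greedy rule on each subset of the relays.

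The linear program for a fixed decoding order is due to Draper, Liu, Molisch, and Yedidia \cite{draper}. For broadcast with energy accumulation, Maric and Yates \cite{maric} use the fact that a node's transmissions can be merged into one. Beres and Adve \cite{beres} give each relay one time slot and compute time allocations from a triangular linear system for each relay subset. The results closest to ours are the theorem of \cite{UN} and its earlier counterpart for energy accumulation, the \emph{wavepath property} of Chen, Jia, Liu, Noubir, and Sundaram \cite{mear}.\footnote{We recall the proof in \cite{mear} as an induction along the schedule that shifts energy between transmitters, so the use of a perturbation in this problem should be credited there. We have not compared our proof line by line with the arguments of \cite{mear} or \cite{beres}. The detailed comparison that follows is with \cite{UN}.}

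The main difficulty is to show that a transmitter should stop as soon as the next node decodes, even though it could still help later nodes. The proof in \cite{UN} works backward from the last stage. At each earlier stage it sets up a program in the time-sharing fractions, linearizes it by a change of variables, drops inactive constraints by a lemma, and eliminates the later stages by inverting a triangular matrix. A separate argument shows that this matrix has a nonzero diagonal.

We treat all stages at once in Section \ref{section:central}. With $k$ relays there are $k+1$ transmitters and $k+1$ receivers, so the map from total transmission times to received information is a \emph{square} matrix. If this matrix is singular, or if some receiver has surplus information, then one move along a line silences a relay at no cost. Once all removable relays are deleted, neither case can occur, and the theorem follows. The only outside facts needed are elementary properties of square and triangular matrices.

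The ingredients are not new. The triangular matrix and the contradiction from a silent relay both appear in \cite{UN}. Moving along a line until a coordinate vanishes is the usual way to reach a basic solution of a linear program, and the conclusion we draw from it parallels Kaplansky's results on completely mixed games \cite{kaplansky}. Our contribution is to apply this step once, to the totals, in place of the induction. The same proof applies to energy accumulation if durations are read as energies and capacities as channel gains.

\section{Network Model}
\label{section:model}

We use the model of \cite{UN}, with bandwidth normalized to one. There is a source $s$, a destination $d$, and $n$ relays. Initially only $s$ holds the packet. At most one node transmits at a time. While node $i$ transmits, node $j$ accumulates mutual information at a constant rate $C_{ij}\geq 0$. A node decodes when its total reaches $I_{max}>0$, and only then may it transmit. The \emph{delay} of a strategy is the time at which $d$ decodes. We assume that some strategy delivers the packet. The rates are otherwise arbitrary, and may be zero or asymmetric.

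\section{Minimum Delay Routing}
\label{section:routing}

\subsection{Timeslot and Transmission Structure}

An \emph{ordering} $\mathcal{O}$ is a list of distinct nodes that starts with $s$ and ends with $d$. We label its nodes $0,1,\ldots,k+1$. A strategy determines an ordering: list the relays that transmit for a positive time in the order in which they decode, breaking ties arbitrarily.

For $0\leq j\leq k$, \emph{stage} $j$ runs from the decoding time of node $j$ (time $0$ for the source) to that of node $j+1$. Only nodes $0,\ldots,j$ can transmit in it. Let $\Delta_j$ be its length, and let $A_{ij}$ be the time for which node $i\leq j$ transmits during it.

\subsection{Problem Formulation}

These quantities form a feasible solution of the following linear program, which is problem (1) of \cite{UN} with the identically zero variables omitted:
\begin{align}
\textrm{Minimize:}\;\; & \sum_{j=0}^{k}\Delta_j \nonumber\\
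\textrm{Subject to:}\;\; & \sum_{i=0}^{j} C_{i,j+1}\sum_{l=i}^{j}A_{il}\geq I_{max}, \quad 0\leq j\leq k \nonumber\\
& \sum_{i=0}^{j}A_{ij}\leq \Delta_j, \quad 0\leq j\leq k \nonumber\\
& A_{ij}\geq 0, \quad 0\leq i\leq j\leq k.
\label{eq:lp}
\end{align}
Let $T(\mathcal{O})$ be its optimal value, with $T(\mathcal{O})=\infty$ if it is infeasible. A finite value is attained, because the feasible solutions of cost at most a given bound form a compact set.

Conversely, any feasible solution can be carried out stage by stage, since the first constraint makes node $j+1$ decode by the end of stage $j$. Hence the minimum delay is $T^*=\min_{\mathcal{O}}T(\mathcal{O})$. Note that (\ref{eq:lp}) allows a node to decode early. To obtain the greedy rule, we must also prove that the stage boundaries are the true decoding times.

\subsection{Characterizing the Optimal Solution of (\ref{eq:lp})}
\label{section:central}

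Call $\mathcal{O}$ \emph{irredundant} if $T(\mathcal{O})$ is finite and deleting any one relay from $\mathcal{O}$ strictly increases it. Start from any ordering of value $T^*$ and delete relays for as long as the value stays $T^*$. The result is an irredundant ordering $\mathcal{O}_{opt}$ of value $T^*$.

\begin{thm}
\label{thm:main}
Let $\mathcal{O}$ be irredundant. In every optimal solution of (\ref{eq:lp}) and every stage $j$, node $j$ is the only transmitter, $A_{jj}=\Delta_j>0$, and node $j+1$ decodes exactly at the end of the stage. In particular, taking $\mathcal{O}=\mathcal{O}_{opt}$, some minimum delay strategy has this form.
\end{thm}

The last sentence is Theorem 1 of \cite{UN}. If all minimum delay strategies use the same relay set, then their orderings are irredundant, and so all of them have this form. If several relay sets are optimal, the deletion step can be necessary, as the Appendix shows.

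\begin{IEEEproof}
Write $T=T(\mathcal{O})$. Define the $(k+1)\times(k+1)$ lower triangular matrix $L$ by
\begin{align*}
(Ly)_j=\sum_{i=0}^{j}C_{i,j+1}\,y_i, \qquad 0\leq j\leq k,
\end{align*}
and let $b=(I_{max},\ldots,I_{max})$. Call $y$ \emph{admissible} if $y\geq 0$ and $Ly\geq b$, entrywise. Every admissible $y$ satisfies
\begin{align}
\sum_i y_i\geq T, \quad \textrm{with strict inequality if some } y_i=0.
\label{eq:bound}
\end{align}
Indeed, setting $A_{jj}=\Delta_j=y_j$ and all other $A_{ij}=0$ is feasible for (\ref{eq:lp}). If $y_i=0$, then $i$ is a relay, because $C_{01}y_0\geq I_{max}$. The remaining durations are then feasible for $\mathcal{O}$ with $i$ deleted, whose value exceeds $T$.

Now take any optimal solution of (\ref{eq:lp}). Let $x_i=\sum_{l\geq i}A_{il}$ be the total transmission time of node $i$, and let $\sigma=Lx-b$ be the surplus. The sum $(Lx)_j$ contains every term of the $j$th decoding constraint, and also counts what node $j$ sends after stage $j$. Hence
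\begin{align}
\sigma_j\;\geq\; C_{j,j+1}\,(x_j-A_{jj})\;\geq\;0.
\label{eq:surplus}
\end{align}
So $x$ is admissible, and $\sum_i x_i\leq\sum_j\Delta_j=T$. By (\ref{eq:bound}), $\sum_i x_i=T$ and every $x_i$ is positive.

We claim that \emph{$L$ is invertible and $\sigma=0$}. Otherwise, since $L$ is square, there is a vector $v\neq 0$ with $Lv=0$ or $Lv=\sigma$. Then $L(x+\lambda v)-b$ equals $\sigma$ or $(1+\lambda)\sigma$. So for $\lambda\geq-1$, the vector $x+\lambda v$ is admissible whenever it is nonnegative. This includes all small $\lambda$ of either sign, and (\ref{eq:bound}) forces $\sum_i v_i=0$. Thus $v$ has a negative entry. Increase $\lambda$ from $0$ until an entry of $x+\lambda v$ first vanishes. This gives an admissible vector with sum $T$ and a zero entry, contradicting (\ref{eq:bound}). The claim follows.

Since $L$ is triangular and invertible, its diagonal entries $C_{j,j+1}$ are positive. As $\sigma=0$, (\ref{eq:surplus}) gives $A_{jj}=x_j$, so each node $j$ transmits in stage $j$ only. Also $\Delta_j=x_j$, because $\Delta_j\geq x_j$ and both sum to $T$. Finally, node $j+1$ gains information at a positive rate throughout stage $j$ and ends it with exactly $(Lx)_j=I_{max}$. It therefore decodes at that instant and no earlier.
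\end{IEEEproof}

\subsection{A Greedy Algorithm}

The greedy rule of \cite{UN} for a relay set $\mathcal{R}$ works as follows. The source starts. Whenever a node of $\mathcal{R}$ decodes, it takes over from the current transmitter, with ties broken arbitrarily. The run ends when $d$ decodes, and has infinite delay if this never happens.

\begin{cor}
The least delay of the greedy rule over the $2^n$ relay sets is $T^*$.
\end{cor}

\begin{IEEEproof}
Every run is a valid strategy, so its delay is at least $T^*$. In the schedule that Theorem \ref{thm:main} gives for $\mathcal{O}_{opt}$, nodes $1,\ldots,k+1$ decode at strictly increasing times, and each relay takes over at the moment it decodes. This schedule is therefore the greedy run on the relays of $\mathcal{O}_{opt}$.
\end{IEEEproof}

\section{Conclusions}

We proved the minimum delay routing theorem of \cite{UN} by a single perturbation of the total transmission times. For any irredundant ordering, whether or not it is globally optimal, the proof shows that the optimal solution of (\ref{eq:lp}) is unique, with stage lengths $L^{-1}b$. We did not treat the two other problems studied in \cite{UN}. A delay constraint on minimum energy routing adds a constraint to our square system, and in broadcast a silent node cannot be deleted.

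\section*{Appendix \\ A Simple Example}

We show that an optimal strategy in which every relay transmits need not have a relay set on which the greedy rule is optimal. Take three relays, $I_{max}=6$, and symmetric rates
\begin{align*}
C_{s1}=3,\quad C_{s2}=2,\quad C_{s3}=C_{13}=C_{23}=C_{3d}=1,
\end{align*}
with all other links of rate zero. Relay $3$ needs at least $6$ time units to decode. The destination hears only relay $3$ and needs $6$ more. Hence $T^*\geq 12$.

Let $s,1,2,3$ transmit on $[0,4]$, $[4,5]$, $[5,6]$, $[6,12]$, respectively. Nodes $1,2,3,d$ decode at times $2,3,6,12$. This strategy is thus valid and optimal, and all three relays transmit.

Now run the greedy rule on $\{1,2,3\}$. Relay $1$ takes over at time $2$, when relays $2$ and $3$ hold $4$ and $2$ units. Relay $3$ takes over at time $6$, and relay $2$ at time $8$. Since $C_{2d}=0$, the packet is never delivered. Deleting relays $1$ and $2$ leaves the irredundant ordering $(s,3,d)$, on which the greedy rule has delay $12$, as Theorem \ref{thm:main} requires.

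\begin{thebibliography}{9}

\bibitem{UN}
R. Urgaonkar and M. J. Neely, ``Optimal routing with mutual information accumulation in wireless networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 30, 2012. arXiv:1008.4896.

\bibitem{draper}
S. C. Draper, L. Liu, A. F. Molisch, and J. S. Yedidia, ``Routing in cooperative wireless networks with mutual-information accumulation,'' in \emph{Proc. IEEE ICC}, 2008, pp. 4272--4277. Extended version: arXiv:0908.3886.

\bibitem{maric}
I. Maric and R. D. Yates, ``Cooperative multihop broadcast for wireless networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 22, 2004.

\bibitem{beres}
E. Beres and R. Adve, ``Optimal relay-subset selection and time-allocation in decode-and-forward cooperative networks,'' arXiv:0812.3890, 2008.

\bibitem{mear}
J. Chen, L. Jia, X. Liu, G. Noubir, and R. Sundaram, ``Minimum energy accumulative routing in wireless networks,'' in \emph{Proc. IEEE INFOCOM}, 2005.

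\bibitem{kaplansky}
I. Kaplansky, ``A contribution to von Neumann's theory of games,'' \emph{Ann. of Math.}, vol. 46, pp. 474--479, 1945.

\end{thebibliography}

\end{document}
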